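# Critical Faces and the Cost of Lipschitzian Stability Analysis for Piecewise Linear Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Sarabi expressed the Lipschitz-like property and the exact Lipschitzian bound of variational systems with convex piecewise linear potentials through exponentially many polyhedral cones. We show how far such calculations can be shortened. Fix any rational potential whose critical cone has $\nu\ge2$ faces, and take the separable sum of $m$ copies of it. Up to polynomial factors, the exact bound can be evaluated in time $\nu^m$. Under the Strong Exponential Time Hypothesis, time $\nu^{(1-\varepsilon)m}$ does not suffice even to approximate it within a factor $2^{m^c}$, for any fixed $c$. This holds already for strongly convex quadratic models with tilt perturbations and one scalar basic parameter. Without complexity or separability assumptions, we prove that the shortest stability criterion consisting of convex cone implications has between $\lfloor\nu/2\rfloor$ and $\nu-1$ members.

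**Keywords** variational analysis · piecewise linear functions · full stability · exact Lipschitzian bounds · critical faces · fine-grained complexity

**Mathematics Subject Classification** 49J52 · 90C31 · 90C60

## 1 Introduction

This paper concerns the stability theory of Mordukhovich and Sarabi [1] for problems involving *convex piecewise linear* (CPWL) functions. Under nondegeneracy, full stability of a local minimizer amounts to positive definiteness of one matrix on one subspace [1, Theorem 3.1]. In contrast, the criterion for the Lipschitz-like property and the formula for the *exact Lipschitzian bound* in [1, Theorem 4.1] run over a family of index quadruples. This family has $3^n$ members for the orthant in $\mathbb R^n$. The criterion is proposed in [1] as a more efficient alternative to the critical face condition of Dontchev and Rockafellar [2]. We ask how efficient such results can be.

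Our first topic is the exact bound. Li, Liu, and You [3] recently proved that computing the Lipschitz constant of a strictly convex parametric quadratic program is APX-hard, excluding approximation ratios below $22/21$. Exponential inapproximability is known for related condition measures of matrices [4, 5]. These results exclude polynomial algorithms unless $\mathrm P=\mathrm{NP}$, but they do not identify the exponential rate.

Assuming the Strong Exponential Time Hypothesis (SETH), we identify this rate for separable sums of *every* fixed rational CPWL function whose critical cone is not a subspace. The optimal base of the exponential is the number of faces of that cone. It stays the same when exponentially large approximation factors are allowed. The hard problems are strongly convex, nondegenerate, and fully stable. They have a single scalar parameter besides the tilt, and if that parameter is frozen, the bound reduces to one eigenvalue.

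Our second topic is the stability criterion. For the orthant it is the P-matrix property, whose recognition is coNP-complete [6]. We carry the above rate over to the criterion, for all the same potentials. We then prove an unconditional lower bound, for each individual CPWL potential, on the number of convex cones in any criterion or bound formula of the type used in [1, 2]. It is sharp within a factor of two. The closest result of this kind known to us concerns vertex tests for interval matrices [7].

Section 2 collects the required facts. Section 3 treats exact bounds in composite optimization, and Section 4 treats stability criteria for variational systems. Section 5 lists open questions.

## 2 Basic Definitions and Preliminaries

All norms are Euclidean or induced by Euclidean norms, and $^*$ denotes transposition. A mapping $S$ is *Lipschitz-like* around $(0,0)\in\operatorname{gph}S$ if there are $\ell\ge0$ and a neighborhood $O$ of the origin such that
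$$S(w_1)\cap O\subset S(w_2)+\ell\|w_1-w_2\|\mathbb B\quad\text{for all }w_1,w_2\text{ near }0.$$
The infimum of such $\ell$ is the exact Lipschitzian bound $\operatorname{lip}S$.

Let $\theta\colon\mathbb R^n\to\overline{\mathbb R}$ be CPWL, that is, proper with a convex polyhedral epigraph. We normalize the reference pair so that $0\in\partial\theta(0)$ and consider
$$S(w):=\{x\in\mathbb R^n:\ 0\in Ax-Bw+\partial\theta(x)\},\qquad B\text{ surjective}.\tag{1}$$
Linear bases suffice, since the conditions in [1, Theorem 4.1] involve only Jacobians. After a change of sign, the criterion and the bound of that theorem take the forms
$$(u,A^*u)\in C\ \Longrightarrow\ u=0\qquad\text{for every }C\in\mathcal C,\tag{2}$$
$$\ell_{\mathcal C}(A,B):=\sup\big\{\|B^*u\|:\ (u,y)\in C,\ C\in\mathcal C,\ \|A^*u-y\|\le1\big\}.\tag{3}$$
Here $\mathcal C$ is a finite family of convex cones in $\mathbb R^n\times\mathbb R^n$ that depends only on $\theta$.

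The *critical cone* of $\theta$ is the normal cone $K:=N(0;\partial\theta(0))$. Its nonempty faces, including $K$, are the *critical faces*. For a face $F$, put $E_F:=\operatorname{span}F$, let $\Pi_F$ be the orthogonal projector onto $E_F$, and set $A_F:=\Pi_FA|_{E_F}$. By convention, $\det A_{\{0\}}=1$.

**Proposition 2.1 (stability via critical faces).** *The map (1) is Lipschitz-like around the origin if and only if the numbers $\det A_F$ are all nonzero and of the same sign. In this case*
$$\operatorname{lip}S=\max_F\|A_F^{-1}\Pi_FB\|.\tag{4}$$

*Proof* Near the origin, $\theta-\theta(0)$ is the support function of $\partial\theta(0)$, and $\partial\theta(0)$ coincides with the polar cone $K^\circ$. Hence the graphs of $\partial\theta$ and $N(\cdot;K)$ agree near $(0,0)$, and we may replace the former by the latter.

By [2], the map $(A+N(\cdot;K))^{-1}$ is Lipschitz-like around the origin exactly when it is single-valued and Lipschitz continuous. By Robinson's coherent orientation theorem [8], this is equivalent to the determinant condition. Composition with the surjection $B$ does not affect the Lipschitz-like property.

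Under this condition, $S$ equals $A_F^{-1}\Pi_FB$ on the cone $B^{-1}(AF+(K^\circ\cap E_F^\perp))$. These cones are full-dimensional and cover the parameter space, which gives (4). $\square$

Algorithms are deterministic and receive rational data in binary. The symbol "poly" stands for a polynomial in the input length. The *height* of a rational number is the larger of the absolute values of its numerator and denominator. We use the following hypothesis and theorem.

- **SETH** [9]. For every $\varepsilon>0$ there is $k$ such that satisfiability of $k$-CNF formulas in $s$ variables cannot be decided in time $2^{(1-\varepsilon)s}\operatorname{poly}$.
- **Sparsification lemma** [10]. For all $k$ and $\varepsilon>0$ there is $\Delta$ such that a $k$-CNF formula in $s$ variables can be written, in time $2^{\varepsilon s}\operatorname{poly}$, as a disjunction of at most $2^{\varepsilon s}$ $(k,\Delta)$-formulas in the same variables.

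Here a *$(k,\Delta)$-formula* is a CNF formula whose clauses have between $1$ and $k$ literals and whose variables each occur in at most $\Delta$ clauses.

## 3 Exact Lipschitzian Bounds in Composite Models

Fix a CPWL function $\vartheta$ on $\mathbb R^d$ with rational data and $0\in\partial\vartheta(0)$. Assume that its critical cone $K$ has $\nu\ge2$ faces. The potential
$$\theta_m(x_1,\dots,x_m):=\vartheta(x_1)+\dots+\vartheta(x_m)$$
on $\mathbb R^n$, $n=dm$, has the critical cone $K^m$ with $\nu^m$ faces. For a symmetric matrix $A\succeq I$ and a vector $b$, consider
$$\mathcal P(w,v):\quad\text{minimize }\ \tfrac12\langle Ax,x\rangle-w\langle b,x\rangle+\theta_m(x)-\langle v,x\rangle,\tag{5}$$
where $w\in\mathbb R$ and $v\in\mathbb R^n$. This is the two-parametric model of [1] with the identity as inner mapping. Nondegeneracy and the strong second-order sufficient condition hold, and the origin is a fully stable minimizer of $\mathcal P(0,0)$.

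Let $M(w,v)$ be the minimizer in (5), and put $x_F:=A_F^{-1}\Pi_Fb$ for the faces $F$ of $K^m$. Since $\|A_F^{-1}\|\le1$, formula (4) gives
$$\max_F\|x_F\|\le\operatorname{lip}M\le\max_F\|x_F\|+1.\tag{6}$$
If $w$ is frozen, the maximum in (4) is attained at $F=K^m$, so the bound of tilt stability is the reciprocal of one eigenvalue.

We need three lemmas. The first turns satisfiability into an equation for one rational function whose arguments range over an *arbitrary* prescribed finite set of nonnegative integers. Trying all acceptable values of an arithmetic expression is a device used by Williams [11] and Chen [12] for orthogonal vector problems.

**Lemma 3.1 (encoding of formulas by resolvents).** *Fix $k,\Delta,h\ge1$ and a finite set $T\subset\mathbb Z_+$ with $|T|\ge2^h$, and put $L:=kh\Delta$. Let $\psi$ be a $(k,\Delta)$-formula in $s\ge2$ variables, and let $N:=\lceil s/h\rceil$. In polynomial time one can compute an integer $\Lambda=s^{O(1)}$, vectors $y,p,c\in\mathbb Z_+^N$ with $y_j,c_j\ge1$, and a matrix $W\in\mathbb Z_+^{N\times N}$, all of norm at most $\Lambda$, with the following property.*

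*For any integer $D\ge2\Lambda$, define*
$$H(t):=\operatorname{diag}(y+t)-D^{-1}W,\qquad g(t):=\langle c,H(t)^{-1}p\rangle,\qquad t\in T^N.$$
*Then $\|H(t)^{-1}\|\le2$. Moreover, in time polynomial in $s$ and $\log D$ one can compute a set $\mathcal Z\subset[0,\Lambda]$ of at most $\Lambda$ rationals, with denominators at most $D^L$, such that:*

**(i)** *if $\psi$ is satisfiable, then $g(t)=a$ for some $t\in T^N$ and $a\in\mathcal Z$;*

**(ii)** *otherwise $|g(t)-a|\ge D^{-L}$ for all $t\in T^N$ and $a\in\mathcal Z$.*

*Proof* Constants in this proof depend only on $k,\Delta,h,T$.

**Step 1:** *A colored network.* Split the variables into $N$ groups of size at most $h$, and fix a surjection $T\to\{0,1\}^h$. Each $t\in T^N$ then defines a truth assignment, and every assignment arises in this way.

A group meets at most $h\Delta$ clauses, and a clause meets at most $k$ groups. Greedy coloring therefore gives levels $\operatorname{lev}(j)\in\{1,\dots,L\}$ such that the groups met by any one clause have distinct levels. It also numbers the clauses by $1,\dots,L$ so that clauses meeting a common group get distinct numbers. The *color* of a clause consists of its number and the set of triples (level, position within the group, sign) of its literals. There are constantly many colors.

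Form a directed multigraph whose vertices are the groups, a source, and a sink. For each clause, insert a path from the source through the groups of the clause, in increasing order of level, to the sink. Its arcs are new and carry the color of the clause. Also insert an arc of a separate blank color from each group to the sink.

A *route* is any path from the source to the sink. It visits between $1$ and $L$ groups, so there are at most $Q:=\Delta s(h\Delta+1)^L$ routes.

The *signature* of a route under $t$ consists of the multiset of its arc colors and the set of pairs $(\operatorname{lev}(j),t_j)$ over the visited groups $j$. The set $\Sigma$ of possible signatures has bounded size. Write $|\sigma|$ for the number of pairs in $\sigma$, and $n_\sigma(t)$ for the number of routes with signature $\sigma$ under $t$.

Call $\sigma$ *bad* if it is the signature of the path of some clause under some $t$ falsifying that clause. Then
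$$t\text{ satisfies }\psi\iff n_\sigma(t)=0\text{ for all bad }\sigma.\tag{7}$$
Indeed, a falsified clause yields a bad signature. Conversely, a route with a bad signature has a single nonblank color. Clauses of equal color meet disjoint sets of groups, so the route is the path of one clause. Its color and the recorded pairs show that this clause is falsified.

**Step 2:** *Choice of weights.* Introduce an indeterminate $X_\gamma$ for each color and $Y_i$ for each level. Define
$$\phi_\sigma:=\prod_{\gamma\in\sigma}X_\gamma\prod_{(i,\tau)\in\sigma}\frac1{Y_i+\tau},$$
where colors are counted with multiplicity. For each $i$, the functions $1$ and $(Y_i+\tau)^{-1}$, $\tau\in T$, are linearly independent. A signature contains each level at most once, so the $\phi_\sigma$ are linearly independent too.

Put $\Omega:=\prod_{i,\tau}(Y_i+\tau)$. For each nonzero vector $(n_\sigma)\in\{-Q,\dots,Q\}^\Sigma$, the function $\Omega\sum_\sigma n_\sigma\phi_\sigma$ is thus a nonzero integer polynomial of bounded degree. The product of all these polynomials has degree $s^{O(1)}$ and constantly many variables. Hence it is nonzero at some point with positive integer coordinates of size $s^{O(1)}$. Exhaustive search finds such a point in polynomial time.

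From now on, evaluate everything at this point. There is an integer $\Lambda_0=s^{O(1)}$ such that, for all the above vectors,
$$\Lambda_0^{-1}\le\Big|\sum_\sigma n_\sigma\phi_\sigma\Big|\le\sum_\sigma|n_\sigma|\phi_\sigma\le\Lambda_0.\tag{8}$$

Give each arc of color $\gamma$ the weight $X_\gamma$. Let $p_j$, $c_j$, and $W_{ji}$ be the total weights of the arcs from the source to $j$, from $j$ to the sink, and from $i$ to $j$, respectively. Put $y_j:=Y_{\operatorname{lev}(j)}$. The blank arcs ensure $c_j\ge1$. Choose $\Lambda=s^{O(1)}$ exceeding $\Lambda_0^2$, $\Omega$, $(Q+1)^{|\Sigma|}$, and the norms of $y,p,c,W$.

**Step 3:** *The target values.* We have $\|H(t)^{-1}\|\le2$ because $y_j+t_j\ge1$ and $\|W/D\|\le1/2$. The Neumann series of $H(t)^{-1}$ terminates and gives
$$g(t)=\sum_\sigma n_\sigma(t)D^{1-|\sigma|}\phi_\sigma .$$
Let $\mathcal Z$ consist of the sums $\sum_\sigma n_\sigma D^{1-|\sigma|}\phi_\sigma$ with $(n_\sigma)\in\{0,\dots,Q\}^\Sigma$ vanishing on the bad signatures. They lie in $[0,\Lambda_0]$, and their denominators divide $\Omega D^{L-1}$. Assertion (i) follows from (7).

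If $\psi$ is unsatisfiable, then by (7) each difference $g(t)-a$ is a sum of the same form with a nonzero coefficient vector in $\{-Q,\dots,Q\}^\Sigma$. Let $i\le L$ be the least value of $|\sigma|$ on its support. Applying (8) separately to the terms with $|\sigma|=i$ and to the others yields
$$|g(t)-a|\ge D^{1-i}\Lambda_0^{-1}-D^{-i}\Lambda_0\ge D^{-i}\Lambda_0\ge D^{-L}.\qquad\square$$

The next lemma extracts the set $T$ from an arbitrary polyhedral cone.

**Lemma 3.2 (numerical labels of faces).** *Let a rational polyhedral cone have at least two faces of dimension $q$, and let $\mathcal F$ be the set of these faces. There are a rational linear map $R$ into $\mathbb R^{q-1}$, rational linear functionals $\alpha,\beta$, and rational vectors $\xi_G$, $G\in\mathcal F$, such that*
$$E_G\cap\ker R=\mathbb R\xi_G,\qquad\beta(\xi_G)=1,$$
*and the numbers $\tau_G:=\alpha(\xi_G)$ are distinct nonnegative integers. Moreover, every face either lies in a member of $\mathcal F$ or contains two members of $\mathcal F$.*

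*Proof* Distinct faces have distinct spans, so $\dim(E_G\cap E_{G'})\le q-1$ for $G\ne G'$ in $\mathcal F$. A generic rational $R$ is surjective on each $E_G$ and injective on each such intersection. The sets $E_G\cap\ker R$ are then distinct lines.

Choose $\beta$ nonzero on these lines, which determines the $\xi_G$, and choose $\alpha$ taking distinct values on the $\xi_G$. Scaling $\alpha$ and adding a multiple of $\beta$ makes these values nonnegative integers.

The face lattice is graded by dimension, so a face of dimension at most $q$ lies in a member of $\mathcal F$. The minimal face is unique and hence has dimension less than $q$. A face of dimension greater than $q$ therefore contains a nested pair of faces of dimensions $q-1$ and $q+1$. Exactly two faces lie strictly between such a pair. $\square$

We now build the optimization problems. As in [4, 5], a large gap comes from slightly perturbing an exact linear dependence. The difficulty here is to control all the faces that do not encode truth assignments.

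**Lemma 3.3 (gap construction).** *Fix $k,\Delta$, and an integer $r\ge1$ such that*
$$h:=\Big\lfloor\log_2\frac{\nu^r}{dr+1}\Big\rfloor\ge1.$$
*Let $\psi$ be a $(k,\Delta)$-formula in $s\ge2$ variables, let $\Gamma\ge1$ be an integer, and put $m:=r(\lceil s/h\rceil+1)$. In time polynomial in $s$ and $\log\Gamma$ one can compute an integer $\mu\ge1$ and $s^{O(1)}$ instances $(A,b)$ of (5), with entries of height $(m\Gamma)^{O(1)}$, such that:*

**(i)** *$\|x_{K^m}\|\le\mu$ in every instance;*

**(ii)** *if $\psi$ is unsatisfiable, then $\|x_F\|\le\mu$ for every instance and every face $F$;*

**(iii)** *if $\psi$ is satisfiable, then $\|x_F\|\ge\Gamma\mu$ for some instance and some face $F$.*

*Proof* Constants now depend only on $\vartheta,k,\Delta,r$. The cone $K^r\subset\mathbb R^{dr}$ has at least $2^h$ faces of some common dimension $q$. Apply Lemma 3.2 to it, and then Lemma 3.1 with $T:=\{\tau_G:G\in\mathcal F\}$. Fix $G_0\in\mathcal F$ and a rational matrix $R_0$ with kernel $\mathbb R\xi_{G_0}$.

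Let $\kappa$ be a sufficiently large constant integer multiple of $\Lambda$. All the requirements on $\kappa$ below are uniform in $D\ge2\Lambda$. Put
$$D:=63\kappa^8\Gamma,\qquad\eta:=D^{-L-1},\qquad\mu:=7\kappa^3D^L.$$

Write $z\in\mathbb R^{dm}$ as $(z_0,\dots,z_N)$ with $z_j\in\mathbb R^{dr}$. Set $o_j:=\beta(z_j)$ for $0\le j\le N$ and $o:=(o_1,\dots,o_N)$. For $a\in\mathcal Z$, define the linear maps
$$\rho(z):=\big(\alpha(z_j)+y_jo_j\big)_{j=1}^N-D^{-1}Wo-o_0p,$$
$$Uz:=(R_0z_0,Rz_1,\dots,Rz_N,\rho(z)),\qquad\omega(z):=\langle c,o\rangle-(a-\eta)o_0.$$
We may assume that $\|\beta\|,\|\omega\|,\|W\|\le\kappa$. The instance associated with $a$ is
$$A:=I+\eta^{-2}(U^*U+\omega^*\omega),\qquad b:=\eta^{-2}\omega^*.$$
The entries of $U$ and $\omega$ have size $D^{O(1)}$ and a common denominator $D^{O(1)}$, which gives the asserted heights. The vector $x_F$ is the minimizer over $E_F$ of
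$$J(z):=\eta^2\|z\|^2+\|Uz\|^2+(\omega(z)-1)^2.$$
Each face of $K^m$ is a product $F=F_0\times\dots\times F_N$ of faces of $K^r$.

**Step 1:** *If some $F_j$ with $j\ge1$ contains distinct $G,G'\in\mathcal F$, then $\|x_F\|\le\mu$.* The vector
$$\chi:=\frac{(y_j+\tau_{G'})\xi_G-(y_j+\tau_G)\xi_{G'}}{\tau_{G'}-\tau_G}\in E_{F_j}$$
satisfies $R\chi=0$, $\beta(\chi)=1$, $\alpha(\chi)=-y_j$, and $\|\chi\|\le\kappa$. Let $z\in E_F$ have the block $z_j=\chi/c_j$ and all other blocks zero. Then $\omega(z)=1$ and $\|Uz\|=D^{-1}\|Wo\|\le\kappa/D$. Hence
$$\eta^2\|x_F\|^2\le J(z)\le2\kappa^2D^{-2},$$
and so $\|x_F\|\le\sqrt2\,\kappa D^L\le\mu$. In particular, (i) holds.

**Step 2:** *An error bound on the remaining faces.* Take $G_1,\dots,G_N\in\mathcal F$ and put
$$t_j:=\tau_{G_j},\qquad\bar o:=H(t)^{-1}p,\qquad\zeta:=(\xi_{G_0},\bar o_1\xi_{G_1},\dots,\bar o_N\xi_{G_N}).$$
Direct substitution and $\|\bar o\|\le2\Lambda$ give
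$$U\zeta=0,\qquad\omega(\zeta)=g(t)-a+\eta,\qquad\|\zeta\|\le\kappa.\tag{9}$$
We claim that
$$\|z-o_0\zeta\|\le\kappa\|Uz\|\quad\text{whenever }z_j\in E_{G_j}\text{ for }j=1,\dots,N.\tag{10}$$

To see this, put $z_j':=z_j-o_j\xi_{G_j}\in\ker\beta$ for $0\le j\le N$. The map $R$ is injective on each of the finitely many spaces $E_G\cap\ker\beta$, and $R_0$ is injective on $\ker\beta$. Thus $\|z'\|$ is at most a constant multiple of $\|Uz\|$. The same is true of $\|o-o_0\bar o\|$, because
$$H(t)(o-o_0\bar o)=\rho(z)-\big(\alpha(z'_j)\big)_{j=1}^N$$
and $\|H(t)^{-1}\|\le2$. These two estimates prove (10).

**Step 3:** *Proof of* (ii). By Step 1 and Lemma 3.2, we may assume that $F_j\subset G_j\in\mathcal F$ for all $j\ge1$. Let $z:=x_F$. Since $J(z)\le J(0)=1$, we have $\|Uz\|\le1$ and $|\omega(z)|\le2$. By (10),
$$|o_0|\,|\omega(\zeta)|\le2+\kappa^2\le3\kappa^2.$$
Lemma 3.1(ii) and (9) give $|\omega(\zeta)|\ge D^{-L}-\eta\ge D^{-L}/2$. Therefore $|o_0|\le6\kappa^2D^L$, and $\|z\|\le\kappa|o_0|+\kappa\le\mu$.

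**Step 4:** *Proof of* (iii). Choose $a\in\mathcal Z$ and $G_1,\dots,G_N$ with $g(t)=a$. Let $F:=G_0\times\dots\times G_N$, $z:=x_F$, and $\delta:=\kappa\eta\|z\|$. Then $\zeta\in E_F$ and $\omega(\zeta)=\eta$. Stationarity of $J$ at $z$ in the directions $\zeta$ and $z$ gives, respectively,
$$1-\omega(z)=\eta\langle z,\zeta\rangle\le\delta,\qquad\|Uz\|^2\le\omega(z)(1-\omega(z))\le1-\omega(z)\le\delta.$$
By (10),
$$\omega(z)=\eta o_0+\omega(z-o_0\zeta)\le\delta+\kappa^2\sqrt\delta.$$
Thus $1\le2\delta+\kappa^2\sqrt\delta$, which forces $\delta\ge1/(9\kappa^4)$. It follows that $\|z\|\ge D^{L+1}/(9\kappa^5)=\Gamma\mu$. $\square$

An *approximation factor* is a positive integer function $\Gamma(m)$ computable in time polynomial in $m$. Examples are $m^c$ and $2^{m^c}$ for a fixed positive integer $c$. A *$\Gamma$-approximation* of $\operatorname{lip}M$ is a rational number between $\operatorname{lip}M$ and $\Gamma(m)\operatorname{lip}M$.

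**Theorem 3.1 (optimal exponential rate for exact bounds).** *Let $\vartheta$ be a fixed rational CPWL function with $0\in\partial\vartheta(0)$ and $\nu\ge2$ critical faces. The following hold for the problems (5).*

**(i)** *A $2$-approximation of $\operatorname{lip}M$ can be computed in time $\nu^m\operatorname{poly}$.*

**(ii)** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every approximation factor $\Gamma$, no algorithm computes a $\Gamma$-approximation of $\operatorname{lip}M$ in time $\nu^{(1-\varepsilon)m}\operatorname{poly}$, even on inputs whose entries have height at most $(m\Gamma(m))^C$.*

**(iii)** *Unless $\mathrm P=\mathrm{NP}$, no approximation factor is achievable in polynomial time.*

*Proof* For (i), run through the faces of $K^m$ in (4). Each operator norm can be approximated in polynomial time.

For (ii), use SETH to choose $k$ such that $k$-CNF satisfiability cannot be decided in time $2^{(1-\varepsilon/4)s}\operatorname{poly}$. Take $\Delta$ from the sparsification lemma with parameter $\varepsilon/4$. Since $h/r\to\log_2\nu$ as $r\to\infty$, we can fix $r$ with
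$$(1-\varepsilon)\,r\log_2\nu\le(1-\varepsilon/2)\,h.$$
The number $m$ in Lemma 3.3 then satisfies $\nu^{(1-\varepsilon)m}=O(2^{(1-\varepsilon/2)s})$. These choices determine $C$, independently of $\Gamma$.

Suppose that the algorithm exists. Sparsify a given $k$-CNF formula, and apply Lemma 3.3 with the gap $3\Gamma(m)$ to each resulting formula $\psi$. Run the algorithm on all the instances. By (6), every output for an unsatisfiable $\psi$ is at most $2\Gamma(m)\mu$. For a satisfiable $\psi$, some output is at least $3\Gamma(m)\mu$. This decides satisfiability in time
$$2^{\varepsilon s/4}\,2^{(1-\varepsilon/2)s}\operatorname{poly}=2^{(1-\varepsilon/4)s}\operatorname{poly},$$
a contradiction.

For (iii), apply the same reduction without sparsification to $(3,4)$-formulas, whose satisfiability is NP-complete [13]. $\square$

Under SETH, the optimal rate is thus $2^n$ for nonnegativity constraints and for the penalty $\sum_i\max\{0,x_i\}$. It is $10^{n/3}$ when $\vartheta$ is the indicator of a cone over a square. For polynomial approximation factors, the hard matrices have polynomially bounded condition numbers.

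We next let the potential be part of the input.

**Corollary 3.1 (dependence on dimension and number of constraints).** *Replace $\theta_m$ in (5) by the indicator of a cone in $\mathbb R^n$ given by $l\ge n$ rational inequalities. A $2$-approximation of $\operatorname{lip}M$ can be computed in time $2^{O(n)}(l/n)^{n/2}\operatorname{poly}$. Under SETH, it cannot be computed in time $2^{O(n)}(l/n)^{(1/2-\varepsilon)n}\operatorname{poly}$ for any $\varepsilon\in(0,1/2)$.*

*Proof* By McMullen's upper bound theorem [14], the number of faces is at most
$$2^{n+1}\sum_{i\le n/2}\binom li\le2^{n+1}(2el/n)^{n/2}.$$
The faces can be listed with polynomial work per face, by adding one equality at a time and finding the implied equalities by linear programming. Formula (4) gives the first assertion.

For the second, let $\vartheta$ be the indicator of the cone over a product of $j\ge3$ rational $j$-gons. This cone lies in $\mathbb R^{2j+1}$, is given by $j^2$ inequalities, and has $\nu\ge j^j$ faces. For $\theta_m$ we have $n=(2j+1)m$ and $1\le l/n\le j$. The stated time is therefore at most
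$$\big(2^{O(j)}j^{(1-2\varepsilon)j}\big)^m\operatorname{poly}\le\nu^{(1-\varepsilon)m}\operatorname{poly}$$
when $j$ is large. This contradicts Theorem 3.1(ii). $\square$

## 4 Stability Criteria for Parametric Variational Systems

We now turn to the canonically perturbed maps $S_A:=(A+\partial\theta)^{-1}$, where $A$ need not be symmetric. They are Lipschitz-like whenever $A$ is positive definite. Changing one column of a symmetric positive definite matrix already brings in the full cost of face enumeration.

**Theorem 4.1 (optimal exponential rate for the Lipschitz-like property).** *Let $\vartheta$ be as in Theorem 3.1, and let $\theta=\theta_m$. The Lipschitz-like property of $S_A$ around the origin can be decided in time $\nu^m\operatorname{poly}$. Under SETH, it cannot be decided in time $\nu^{(1-\varepsilon)m}\operatorname{poly}$ for any $\varepsilon>0$, even for matrices that differ from a symmetric positive definite matrix in one column.*

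*Proof* The upper bound follows from Proposition 2.1. For the lower bound, apply Lemma 3.3 with $\Gamma=2n$. For each instance, form the $2n$ matrices $\widetilde A:=A\pm(2\mu)^{-1}be_i^*$, where $e_1,\dots,e_n$ are the coordinate vectors. Then
$$\det\widetilde A_F=\Big(1\pm\frac{\langle e_i,x_F\rangle}{2\mu}\Big)\det A_F,\qquad\det A_F>0.$$

If $\psi$ is unsatisfiable, all these determinants are positive. If it is satisfiable, some $x_F$ has a coordinate of modulus at least $2\mu$, so $\det\widetilde A_F\le0$ for one of the matrices. For the same matrix, $\det\widetilde A_{K^m}>0$ by Lemma 3.3(i).

Hence $\psi$ is unsatisfiable exactly when all the maps $S_{\widetilde A}$ are Lipschitz-like. The time estimate from Theorem 3.1 completes the proof. $\square$

The last theorem needs neither SETH nor separability. It concerns criteria and formulas of the forms (2) and (3), with arbitrary convex cones that may depend on $\theta$ but not on $A$.

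**Theorem 4.2 (length of convex cone criteria and bound formulas).** *Let $\theta$ be any CPWL function on $\mathbb R^n$ with $0\in\partial\theta(0)$ and $\nu\ge2$ critical faces. A finite family $\mathcal C$ of convex cones in $\mathbb R^n\times\mathbb R^n$ has at least $\lfloor\nu/2\rfloor$ members in each of the following cases:*

**(i)** *Condition (2) holds for all symmetric positive definite matrices, and for every $A$ it implies the Lipschitz-like property of $S_A$ around the origin.*

**(ii)** *The cones are closed, and there is $\Gamma>0$ such that $\operatorname{lip}S_A\le\Gamma\ell_{\mathcal C}(A,I)<\infty$ whenever $A+A^*$ is positive definite.*

*Conversely, there is a family of $\nu-1$ polyhedral cones for which (2) characterizes the Lipschitz-like property of (1), and (3) equals $\operatorname{lip}S$ whenever that property holds.*

*Proof* We first establish two facts that hold in both cases.

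**Fact 1:** *Every pair $(u,y)$ in a member of $\mathcal C$ satisfies $\langle u,y\rangle\le0$.*

Otherwise the matrix
$$A:=I-\frac{uu^*}{\|u\|^2}+\frac{yy^*}{\langle u,y\rangle}$$
is symmetric positive definite and maps $u$ to $y$. Then (2) fails and $\ell_{\mathcal C}(A,I)=\infty$.

**Fact 2:** *If $F$ is a critical face, $0\ne u\in E_F$, and $y\in E_F^\perp$, then some member of $\mathcal C$ contains $(u,y)$ or $-(u,y)$.*

Define $A$ by
$$A^*:=I+\|u\|^{-2}(yu^*-uy^*-uu^*).$$
Then $A^*u=y$, and $\langle x,A^*x\rangle$ is the squared distance from $x$ to $\mathbb Ru$. Since $A_F^*u=0$, the map $S_A$ is not Lipschitz-like. In case (i), some member of $\mathcal C$ therefore contains a pair $(x,A^*x)$ with $x\ne0$.

In case (ii), formula (4) gives $\operatorname{lip}S_{A+\delta I}\ge1/\delta$ for $\delta>0$. Hence the cones contain pairs $(x_\delta,y_\delta)$ with $\|x_\delta\|=1$ and $A^*x_\delta-y_\delta\to0$ as $\delta\downarrow0$. A cluster point is again a pair $(x,A^*x)$ with $x\ne0$ in a member of $\mathcal C$.

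In both cases Fact 1 forces $x\in\mathbb Ru$, which proves Fact 2.

Now choose $p\in\mathbb R^n$ such that the vectors $u_F:=\Pi_Fp$ are pairwise distinct and are nonzero for $F\ne\{0\}$. This excludes only finitely many proper subspaces. Put $y_F:=p-u_F$. For distinct faces $F$ and $G$,
$$\langle u_F+u_G,\ y_F+y_G\rangle=\|u_F-u_G\|^2>0.$$
By convexity and Fact 1, each member of $\mathcal C$ contains at most one of the pairs $(u_F,y_F)$ and at most one of their negatives. Fact 2 gives $2|\mathcal C|\ge\nu-1$, which is the lower bound.

For the converse we apply Robinson's condition to adjacent faces. Join two faces when one is a facet of the other. This graph is connected, so it has a spanning tree with $\nu-1$ edges. For an edge $F\subset G$, take a unit vector $e\in E_G\cap E_F^\perp$ and the cone
$$C_{F,G}:=\{u\in E_G:\langle e,u\rangle\ge0\}\times(E_G^\perp-\mathbb R_+e).$$

Implication (2) fails for this cone exactly when $A_G^*u=-\lambda e$ for some $\lambda\ge0$ and some nonzero $u\in E_G$ with $\langle e,u\rangle\ge0$. It therefore fails if $A_G$ is singular. If $A_G$ is nonsingular, it holds exactly when
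$$\langle e,(A_G^*)^{-1}e\rangle=\det A_F/\det A_G>0.\tag{11}$$
By Proposition 2.1, these $\nu-1$ implications characterize the Lipschitz-like property.

Suppose that this property holds. Up to sign, the cones cover all the spaces $E_F\times E_F^\perp$, so (4) yields $\ell_{\mathcal C}(A,B)\ge\operatorname{lip}S$.

For the reverse inequality, take $(u,y)\in C_{F,G}$ with $z:=A^*u-y\in\mathbb B$, and put
$$u(\lambda):=(A_G^*)^{-1}(\Pi_Gz-\lambda e).$$
Then $u=u(\lambda_0)$ for some $\lambda_0\ge0$. By (11), the affine function $\langle e,u(\lambda)\rangle$ is strictly decreasing, so it vanishes at some $\lambda_1\ge\lambda_0$. Thus $u$ lies on the segment between
$$u(0)=(A_G^*)^{-1}\Pi_Gz\quad\text{and}\quad u(\lambda_1)=(A_F^*)^{-1}\Pi_Fz.$$
Formula (4) gives $\|B^*u\|\le\operatorname{lip}S$. $\square$

The lower bound in case (i) is attained for the orthant. By the sign-reversal characterization of P-matrices [15], it suffices to take the $2^{n-1}$ cones $O\times(-O)$, with one orthant $O$ from each opposite pair. So the $3^n$ implications of [1, Theorem 4.1(i)] can be replaced by $2^{n-1}$ convex cone implications, and by no fewer.

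## 5 Conclusions

The number of critical faces limits how far the criterion and the exact bound formula of [1] can be improved. Within their convex cone format, it determines the shortest possible length up to a factor of two. For arbitrary deterministic algorithms and separable sums of a fixed rational potential, it determines the optimal exponential rate under SETH. In particular, the simple second-order test for full stability has no equally simple quantitative counterpart, even with one basic parameter.

Two questions remain. Our reduction lets the dimension grow, so it does not give the optimal exponent of the number of constraints in a fixed dimension. It also leaves open the precise tradeoff between the approximation factor and the condition number of the Hessian.
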